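# Gap-free convergence bounds for a truncated-CG method for symmetric generalized eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The truncated-CG trust-region method of Absil, Baker and Gallivan for a symmetric/positive-definite pencil $(A,B)$ is analyzed in exact arithmetic, with the Newton model and the original stopping criterion of exponent $\theta$. If $\theta<2$, every sequence converges to a single eigenvector with order $1+\theta$, whatever the multiplicity of the eigenvalue. For $\theta\ge2$, convergence to a point can fail. From any initial point, a residual $\epsilon$ is reached in $O(\nu\log(1/\epsilon))$ outer iterations, where $\nu$ counts the distinct eigenvalues not exceeding the initial Rayleigh quotient. When $B=I$, or when $B$ is the preconditioner, the leftmost eigenvalue is found if and only if the initial point has a component $\chi_0>0$ in its eigenspace. It is then found to accuracy $\epsilon$ in $O(\log(1/(\chi_0\epsilon)))$ outer iterations. The constants in these iteration counts depend on the parameters, the width of the spectrum and the extreme eigenvalues of $B$, but not on the dimension or on any gap. For fixed $\nu$ or $\chi_0$, respectively, the worst-case number of matrix-vector products grows with exponent exactly $2(1+\theta)/3$ in $1/\epsilon$.

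**Key words:** generalized eigenvalue problem, truncated conjugate gradient, trust-region, multiple eigenvalues, global convergence, superlinear convergence, complexity

## 1 Introduction

We consider the problem
$$Ax=\lambda Bx,$$
where $A$ and $B$ are real symmetric matrices of order $n$ and $B$ is positive definite. Its *distinct* eigenvalues are written $\lambda_1<\lambda_2<\cdots$. The smallest is the minimum of the Rayleigh quotient $f(y)=y^TAy/y^TBy$.

Absil, Baker and Gallivan [ABG06] minimize $f$ on $\{y:y^TBy=1\}$ by a Riemannian trust-region method [ABG07] whose subproblems are treated by the truncated CG iteration of Steihaug [Ste83] and Toint [Toi81]. Their main result [ABG06, Th. 3.1] assumes that $\lambda_1$ is simple and has three parts. The iterates approach some eigenspace, only the leftmost eigenvector is stable, and sequences that tend to it do so with order $\min\{1+\theta,2\}$. The theorem does not say whether the iterates converge, which initial points lead to $\lambda_1$, or how long the method takes.

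Later work gives partial answers for general cost functions. A gradient of norm $\epsilon$ is reached in $O(\epsilon^{-2})$ iterations [BAC19]. Near a non-isolated minimum with the Polyak–Łojasiewicz property, the iterates converge with order $1+\theta$ provided $\theta<1$ [RB24]. Global bounds that are logarithmic in $\epsilon$ are known for exact subproblem solves and for modified or randomized inner iterations [GR24, DJSB26]. They are polynomial in the inverse of the curvature at the minimizer, which here is an eigenvalue gap.

This paper shows that the unmodified method, with the Newton model, does much better on the Rayleigh quotient.

- For every pencil and every $\theta<2$, all sequences converge to a point with order $1+\theta$. This includes sequences that tend to multiple or interior eigenvalues, and the threshold $2$ is sharp.
- For every pencil, a bounded number of outer iterations lowers $f$ by a fixed fraction of its distance to the spectrum. This gives logarithmic iteration counts in which no gap appears.
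- For $B=I$, or with $B$ as preconditioner, the limit is identified for every initial point. The eigenvalue error decreases at a global linear rate that is independent of $n$ and of the gaps.
- Clustered eigenvalues are paid for in the inner iterations, and we determine the exponent of that cost.

Unlike [ABG06, Th. 3.1], our results do not cover approximate Hessians.

Section 2 recalls the method and collects one-step estimates. Section 3 contains the convergence theorems, and Section 4 relates them to earlier results. Section 5 gives two worst-case examples, and Section 6 concludes.

## 2 The Algorithm

Let $x$, with $x^TBx=1$, be the current iterate. Put $\mu=f(x)$ and $T=\{s:x^TBs=0\}$, and let $P$ be the orthogonal projector onto $T$. Define
$$g=PAx=P(A-\mu B)x,\qquad H=P(A-\mu B)P .$$
The Newton model is $m(s)=\mu+2\langle g,s\rangle+\langle s,Hs\rangle$ for $s\in T$. The parameters satisfy $0<\Delta_0<\bar\Delta$, $0<\rho'<\frac14$, $\theta>0$ and $0<\kappa<1$.

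**Algorithm 1 (outer iteration).** For $k=0,1,\dots$, with $x=x_k$ and $\Delta=\Delta_k$:

1. If $g=0$, stop; the sequence is regarded as constant from then on. Otherwise obtain $s$ from Algorithm 2.
2. Compute $\rho=(\mu-f(x+s))/(m(0)-m(s))$.
3. Set $\Delta_{k+1}=\Delta/4$ if $\rho<\frac14$. Set $\Delta_{k+1}=\min(2\Delta,\bar\Delta)$ if $\rho>\frac34$ and $\|s\|=\Delta$. Otherwise set $\Delta_{k+1}=\Delta$.
4. If $\rho>\rho'$, accept $x_{k+1}=(x+s)/\|x+s\|_B$. Otherwise set $x_{k+1}=x$.

**Algorithm 2 (inner iteration).** Set $s_0=0$, $r_0=g$, $\delta_0=-g$. For $j=0,1,\dots$:

1. Return $s_j$ (an *interior step*) if
$$\|r_j\|\le\|g\|\min(\|g\|^\theta,\kappa).\tag{1}$$
2. If $\langle\delta_j,H\delta_j\rangle>0$, set $\alpha_j=\|r_j\|^2/\langle\delta_j,H\delta_j\rangle$.
3. If $\langle\delta_j,H\delta_j\rangle\le0$ or $\|s_j+\alpha_j\delta_j\|\ge\Delta$, return $s=s_j+\tau\delta_j$ with $\tau>0$ and $\|s\|=\Delta$ (a *boundary step*).
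4. Set $s_{j+1}=s_j+\alpha_j\delta_j$, $r_{j+1}=r_j+\alpha_jH\delta_j$ and $\delta_{j+1}=-r_{j+1}+(\|r_{j+1}\|^2/\|r_j\|^2)\delta_j$.

We take $\tau>0$ under nonpositive curvature, as in termination rule (ii) of [ABG06, §2]. Using $2g$ instead of $g$ in (1) amounts to replacing $A$ by $2A$.

The version with a positive definite preconditioner $K$ is the same algorithm applied to $(K^{-1/2}AK^{-1/2},K^{-1/2}BK^{-1/2})$. This assumes that steps are measured in the $K$-norm and residuals in its dual norm on $T$. The choice $K=B$ therefore reduces to the case $B=I$.

Fix an upper bound $L$ for the width of the spectrum of $(A,B)$. A *constant* is a positive number that depends only on the five parameters, on $L$, and on upper bounds for $\|B\|$ and $\|B^{-1}\|$. The letters $c$, $C$ and $q<1$ denote constants, and $X\lesssim Y$ means $X\le CY$. Thus $\|g\|,\|H\|\lesssim1$. In the proofs, $O(\cdot)$ is reserved for bounds that may depend on the pencil. We write $d(\mu)$ for the distance from $\mu$ to the spectrum, and a subscript $+$ for quantities at $x_+=(x+s)/\|x+s\|_B$. Throughout, $0<\epsilon\le\frac13$.

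### 2.1 The inner iteration

We use the standard CG relations [HS52]. The residuals $r_j=g+Hs_j$ are mutually orthogonal, the directions are $H$-conjugate, and
$$\delta_j=-\|r_j\|^2\sum_{i\le j}\frac{r_i}{\|r_i\|^2},\qquad \alpha_j\ge\frac1{\|H\|}.$$

Let $J\ge1$ be the number of directions used, that is, the number of inner iterations. Test (1) fails for all $j<J$. The returned step is $s=\sum_{i<J}\tau_i\delta_i$, with $\tau_i>0$ and $\tau_i\langle\delta_i,H\delta_i\rangle\le\|r_i\|^2$.

For $y\in T$ put $\eta(y)=-\langle g,y\rangle$, and write $\eta=\eta(s)$ and $\eta_i=\eta(s_i)$. Then $\eta=\sum_{i<J}\tau_i\|r_i\|^2$, and
$$\langle s,Hs\rangle\le\eta,\qquad s=-\sum_{i<J}(\eta-\eta_i)\frac{r_i}{\|r_i\|^2},\qquad 0=\eta_0<\dots<\eta_{J-1}<\eta.\tag{2}$$
The same formulas hold for each $s_j$, with $j$ and $\eta_j$ in place of $J$ and $\eta$. In particular $\|s_j\|$ increases with $j$.

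### 2.2 The outer iteration

Since $(x+s)^T(A-\mu B)(x+s)=m(s)-m(0)$, we have
$$\rho=\frac1{1+\|s\|_B^2},\qquad \mu-\mu_+\ge\rho\,\eta.\tag{3}$$
The first identity is known from [BAG08].

The radius can shrink only if $\|B\|\Delta^2>3$, so
$$\Delta_k\ge\Delta_{\min}:=\min\{\Delta_0,\tfrac14(3/\|B\|)^{1/2}\}.$$
Each rejection divides the radius by four. Hence the number of consecutive rejections is bounded by a constant.

Let $s$ be any vector of $T$, and put $r=g+Hs=P(A-\mu B)(x+s)$. The kernel of $P$ is spanned by $Bx$. Taking the inner product with $x$ determines the missing component:
$$(A-\mu B)(x+s)=r-\big(\eta(s)+\langle x,r\rangle\big)Bx.\tag{4}$$
Because $\|(A-\mu B)y\|_{B^{-1}}\ge d(\mu)\|y\|_B$ and $\|x+s\|_B\ge1$, it follows that
$$d(\mu)\lesssim\|g+Hs\|+|\eta(s)|\qquad(s\in T).\tag{5}$$

For the returned step, apply $P_+$ to (4) and use $P_+Bx=-P_+Bs$. This gives
$$\|g_+\|\lesssim\|r\|+\eta\|s\|.\tag{6}$$
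If $B=I$, then $\langle x,r\rangle=0$ and (6) holds with constant $1$.

**Lemma 2.1** *Put $\beta=2(1+\theta)/3$. Every call of Algorithm 2 satisfies the following.*

*(i) $\eta\gtrsim\|g\|^2$.*

*(ii) If the step is a boundary step, then $\eta\gtrsim d(\mu)$.*

*(iii) $J\lesssim\|g\|^{-\beta}$.*

*Proof.* (i) We have $\eta\ge\tau_0\|g\|^2$, and $\tau_0$ equals $\alpha_0$ or $\Delta/\|g\|$.

(ii) Let $\sigma=\sum_{i<J}\|r_i\|^{-2}$, and let $\bar s=\sigma^{-1}\sum_{i<J}s_i/\|r_i\|^2$ be the minimal-residual average of the iterates [ZW94]. By orthogonality, $\|g+H\bar s\|=\sigma^{-1/2}$. By (2), $0\le\eta(\bar s)\le\eta$ and $\Delta^2=\|s\|^2\le\eta^2\sigma$. Applying (5) to $\bar s$ gives $d(\mu)\lesssim\eta/\Delta+\eta\lesssim\eta$.

(iii) We may assume $J\ge3$. Put $N=\lfloor(J-1)/2\rfloor$ and $a_i=\eta_{2N}-\eta_i$. Then $a_i-a_{i+1}=\alpha_i\|r_i\|^2\ge\|r_i\|^2/\|H\|$ for $i<2N$. By the Cauchy–Schwarz inequality and (2) for $s_{2N}$,
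$$N^2\le\sum_{i<N}\frac{a_i^2}{\|r_i\|^2}\sum_{i<N}\frac{\|r_i\|^2}{a_i^2}\le\Delta^2\|H\|\sum_{i<N}\Big(\frac1{a_{i+1}}-\frac1{a_i}\Big)\le\frac{\Delta^2\|H\|}{a_N}.$$
Therefore $\sum_{i=N}^{2N-1}\|r_i\|^2\le\|H\|a_N\lesssim N^{-2}$. Since (1) failed, each term of this sum is $\gtrsim\|g\|^{2+2\theta}$. So $N^3\lesssim\|g\|^{-2-2\theta}$. $\square$

## 3 Convergence analysis

### 3.1 General pencils

**Theorem 3.1** *Let $(A,B)$ be any symmetric/positive-definite pencil, and let $\{x_k\}$ be generated by Algorithm 1 from any $x_0$ with $\|x_0\|_B=1$. Then $f(x_k)$ decreases to an eigenvalue $\lambda$, and the following hold.*

*(i) If $\theta<2$, or if $\lambda$ is simple, then $\{x_k\}$ converges to an eigenvector $x_*$ and*
$$\|x_{k+1}-x_*\|=O\big(\|x_k-x_*\|^{\min\{1+\theta,3\}}\big).$$

*(ii) There are constants $p\in\mathbb N$ and $c$ such that $f(x_k)-f(x_{k+p})\ge c\,d(f(x_k))$ for all $k$. If $f(x_0)<\lambda_2$, then*
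$$\frac{f(x_k)-\lambda_1}{\lambda_2-f(x_k)}\le Cq^k\,\frac{f(x_0)-\lambda_1}{\lambda_2-f(x_0)}.$$

*(iii) Let $\nu$ be the number of distinct eigenvalues not exceeding $f(x_0)$. Then $\|g_k\|\le\epsilon$ for some $k\le C\nu\log(1/\epsilon)$.*

*Proof.* By (3) and Lemma 2.1(i), an accepted step lowers $f$ by at least $c\|g\|^2$. Hence $g_k\to0$. By (5) with $s=0$, the limit $\lambda$ of $f(x_k)$ is an eigenvalue.

(i) We may assume that the algorithm never stops. Let $E$ be the eigenspace of $\lambda$, and put $e=\mu-\lambda\to0$. By (4) with $s=0$, we have $\|(A-\lambda B)x\|=O(\|g\|+e)$, so $\operatorname{dist}(x,E)=O(\|g\|+e)$. Also $e=x^T(A-\lambda B)x=O(\operatorname{dist}(x,E)^2)$. Consequently $e=O(\|g\|^2)$.

Let $\Pi$ be the orthogonal projector onto $E\cap T$. For $u\in E\cap T$ we have $\langle u,g\rangle=-e\,u^TBx=0$ and $Hu=-ePBu$. Therefore
$$\Pi g=0,\qquad\|\Pi H\|=O(\|g\|^2).\tag{7}$$

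*Step 1. There is $M$ such that, for large $k$,*
$$y\in T,\quad\|\Pi y\|\le\tfrac12\|y\|\quad\Longrightarrow\quad\|y\|\le M\|Hy\|.\tag{8}$$

Suppose not. Then along a subsequence $x_k\to\hat x\in E$, and there are unit vectors $y_k\in T_k$ with $y_k\to\hat y$, $\|\Pi_ky_k\|\le\frac12$ and $H_ky_k\to0$. In the limit, $\hat x^TB\hat y=0$ and $(A-\lambda B)\hat y$ is a multiple of $B\hat x$. The inner product with $\hat x$ shows that this multiple is zero, so $\hat y\in E$. The vectors
$$\hat y-\frac{x_k^TB\hat y}{x_k^TB\hat x}\,\hat x$$
belong to $E\cap T_k$ and tend to $\hat y$. Hence $\|\Pi_ky_k\|\to1$, a contradiction.

*Step 2. For large $k$, we have $\|\Pi r_j\|\le\|r_j\|/(2\sqrt n)$ for all $j<J$.*

If $\lambda$ is simple, then $\Pi=0$ for large $k$. Otherwise $\theta<2$, and we use induction on $j$. Suppose the bound holds for all $i<j$. The residuals are orthogonal, so every vector $y$ in the span of $r_0,\dots,r_{j-1}$ satisfies $\|\Pi y\|\le\frac12\|y\|$. Thus (8) gives $\|s_j\|\le M(\|r_j\|+\|g\|)$.

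Test (1) failed at $j$, so $\|r_j\|>\|g\|^{1+\theta}$ for large $k$. By (7),
$$\frac{\|\Pi r_j\|}{\|r_j\|}=\frac{\|\Pi Hs_j\|}{\|r_j\|}=O(\|g\|^2)\Big(1+\frac{\|g\|}{\|r_j\|}\Big)=O(\|g\|^{2-\theta}),$$
uniformly in $j$. This is below $1/(2\sqrt n)$ for large $k$.

*Step 3. Conclusion.*

By Step 2, (8) applies to the returned step, so $\|s\|\le M(\|g\|+\|r\|)$ with $r=g+Hs$. For an accepted step, (4) at the point $x_+$ with zero step gives
$$\|r\|\lesssim\|(A-\mu B)x_+\|\lesssim\|g_+\|+(\mu-\mu_+)\to0 .$$
So the accepted steps tend to zero and are eventually interior. An interior step is also what Algorithm 2 returns from the same point for any larger radius. It therefore cannot have been preceded by a rejection at that point.

Thus all sufficiently late steps are accepted and satisfy $\|r\|\le\|g\|^{1+\theta}$, $\|s\|=O(\|g\|)$ and $\eta=O(\|g\|^2)$. By (6),
$$\|g_{k+1}\|=O(\|g_k\|^{1+\theta}+\|g_k\|^3).$$
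The steps are summable, so $x_k\to x_*\in E$ with $\|x_k-x_*\|=O(\|g_k\|)$. Finally $\|g_k\|=O(\|x_k-x_*\|)$, because $g$ is a smooth function of $x$ that vanishes at $x_*$.

(ii) Let $p_0$ be the least integer with $(1+\theta)^{p_0}\ge2$. Choose the constant $p$ so that any $p$ iterations contain $p_0$ accepted steps, unless the algorithm stops. Put $D=f(x_k)-f(x_{k+p})\le L$. By (3), every accepted step in this window has $\eta\le D/\rho'$.

We claim that some iterate in the window has $d(\mu)\lesssim D$. This is trivial if the algorithm stops. If an accepted step is a boundary step, it follows from Lemma 2.1(ii).

In the remaining case, $\|g_k\|\lesssim D^{1/2}$ by Lemma 2.1(i). By (1) and (6), each accepted step gives $\|g_+\|\lesssim\|g\|^{1+\theta}+D$. After $p_0$ such steps $\|g\|\lesssim D$, and (5) with $s=0$ proves the claim.

Since $d$ is $1$-Lipschitz, the claim gives $d(f(x_k))\lesssim D$. This is the first assertion.

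For $t\ge0$ define
$$R_t(\mu)=\frac{\mu-\lambda_i+t}{\lambda_{i+1}-\mu+t}\qquad\text{on }[\lambda_i,\lambda_{i+1}).$$
Suppose that $\mu$ and $\mu'$ lie in this interval and $\mu-\mu'\ge c\,(d(\mu)+t)$. In passing from $\mu$ to $\mu'$, either the numerator is multiplied by at most $1-c$, or the denominator is multiplied by at least $1+c$. Hence
$$R_t(\mu')\le R_t(\mu)/(1+c).\tag{9}$$
Taking $t=0$ and $i=1$ gives the second assertion.

(iii) While $\|g_k\|>\epsilon$, part (ii) and Lemma 2.1(i) give $f(x_k)-f(x_{k+p})\gtrsim d(f(x_k))+\epsilon^2$. Apply (9) with $t=\epsilon^2$. Since $t/(L+t)\le R_t\le(L+t)/t$, at most $C\log(1/\epsilon)$ of these iterations are spent in each interval $[\lambda_i,\lambda_{i+1})$. At most $\nu$ intervals are visited. $\square$

### 3.2 The case $B=I$

Let $\lambda$ now be the smallest eigenvalue whose eigenspace is not orthogonal to $x_0$. Write the projection of $x_0$ onto that eigenspace as $\chi_0v$, with $\|v\|=1$ and $\chi_0>0$.

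**Theorem 3.2** *Let $B=I$, and let $\theta>0$ be arbitrary.*

*(i) The sequence $\{x_k\}$ converges to $v$ with order $\min\{1+\theta,3\}$. In particular, it reaches the leftmost eigenspace in the limit if and only if $x_0$ is not orthogonal to that eigenspace.*

*(ii) For all $k$,*
$$f(x_k)-\lambda\le Cq^k\,\frac{f(x_0)-\lambda}{\chi_0}.$$

*(iii) If $0\le\gamma\le\frac13$ and no eigenvalue lies in $(\lambda,\lambda+\gamma)$, then $f(x_k)-\lambda\le\epsilon$ for all*
$$k\ge C\Big(\log\frac1{\chi_0\max\{\epsilon,\gamma\}}+\log\log\frac1\epsilon\Big).$$

For $x_0$ uniform on the sphere, we have $\lambda=\lambda_1$ and $\chi_0\ge\xi/\sqrt n$ with probability at least $1-\xi$. In that event, $C\log(n/(\xi\epsilon))$ outer iterations suffice, whatever the gaps.

All vectors produced by the algorithm lie in the smallest $A$-invariant subspace containing $x_0$, and we restrict $A$ to it. There the eigenvalues are simple and $(\lambda,v)$ is the leftmost eigenpair. Put $e=\mu-\lambda$ and $\chi=\langle v,x\rangle$. If $\chi>0$, then
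$$e\chi\le\|g\|\le\sqrt{Le}.\tag{10}$$
Indeed, $\langle v,g\rangle=-e\chi$ and $\|g\|^2\le\|(A-\lambda I)x\|^2\le Le$.

**Lemma 3.3** *Let $B=I$, $\chi>0$ and $g\ne0$. For the returned step, put $w=\langle v,x+s\rangle/\chi$. Then*
$$w\ge1+\|s\|^2\max\{0,\;e/\eta-1\}.$$

*Proof.* The vectors $x,-r_0/\|r_0\|,\dots,-r_{J-1}/\|r_{J-1}\|$ are orthonormal. We have $r_0=(A-\mu I)x$, and $\alpha_i>0$ for $i<J-1$. The recurrences then show that these vectors equal $\pi_i(A)x$ for $0\le i\le J$, where $\pi_i$ has degree $i$ and a leading coefficient of sign $(-1)^i$.

The $\pi_i$ are thus orthogonal polynomials for the spectral measure of $x$. Their zeros are real and lie in the convex hull of its support [Sze75, §3.3], hence in $[\lambda,\infty)$. So $\pi_i(\lambda)\ge0$, which means that
$$u_i:=-\langle v,r_i\rangle/\chi\ge0\qquad(i<J).$$
By (2),
$$w=1+\sum_{i<J}(\eta-\eta_i)\frac{u_i}{\|r_i\|^2}\ge1 .$$
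In the same way, $w_i:=\langle v,x+s_i\rangle/\chi\ge1$.

By (4), $r_i=(A-\mu I)(x+s_i)+\eta_ix$. Therefore $u_i=ew_i-\eta_i\ge e-\eta$. If $\eta\le e$, this gives
$$w-1\ge(e-\eta)\sum_{i<J}\frac{\eta-\eta_i}{\|r_i\|^2}\ge\frac{e-\eta}{\eta}\sum_{i<J}\frac{(\eta-\eta_i)^2}{\|r_i\|^2}=\Big(\frac e\eta-1\Big)\|s\|^2.\qquad\square$$

*Proof of Theorem 3.2.* Since $\chi_+=\chi w/\sqrt{1+\|s\|^2}$, the lemma shows that $\chi_k>0$ for all $k$. If the algorithm stops, it therefore stops at $v$. We consider the iterates with $g\ne0$.

(ii) Put $h=\min\{e,\|g\|\}$ and
$$\Psi=\Lambda\log e-\log\chi+b\log h,$$
with constants $\Lambda\ge1$ and $0<b\le\frac12$ to be chosen. Let $\zeta=\min\{\Delta_{\min},\sqrt{(1-\kappa)/2}\}$. Accepted steps are of three types.

*Type 1: $\eta>e/2$.* By (3), $e_+\le(1-\rho'/2)e$. We also have $\chi_+\gtrsim\chi$ and $\|g\|\ge\eta/\bar\Delta\gtrsim e$, so $h_+\le e\lesssim h$. Hence
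$$\Psi-\Psi_+\ge\Lambda\rho'/2-C,$$
where $C$ does not depend on $\Lambda$ or $b$. Choose $\Lambda$ so that the right-hand side is at least $1$.

In the other two types $\eta\le e/2$. Lemma 3.3 then gives $w\ge1+\|s\|^2e/(2\eta)\ge1+\|s\|^2$, and so $\chi_+\ge\chi\sqrt w$.

*Type 2: $\eta\le e/2$ and $\|s\|\ge\zeta$.* Bernoulli's inequality gives
$$\log w\ge\tfrac12\zeta^2\log(1+e/\eta)\ge\tfrac12\zeta^2\log3 .$$
Since $\eta\le\max\{1,\bar\Delta\}h$, we also have
$$\log(h_+/h)\le\log(e/h)\lesssim\log(1+e/\eta)\lesssim\log w .$$
Choose $b$ so that $b\log(h_+/h)\le\frac14\log w$. Then $\Psi-\Psi_+\ge\frac14\log w\ge c$.

*Type 3: $\eta\le e/2$ and $\|s\|<\zeta$.* The step is interior. By (1), (6) and $\eta\le\|g\|\|s\|$,
$$\|g_+\|\le\tfrac12(1+\kappa)\|g\|,\qquad\|g_+\|\le\|g\|^{1+\theta}+e.\tag{11}$$
So $h_+\le h$ and $\Psi-\Psi_+\ge b\log(h/h_+)\ge0$.

Consider a run of type 3 steps that starts with values $\hat e$ and $\hat h$. By (10), the initial residual is $\lesssim\hat e^{1/2}$. By the second bound in (11), after $p_0$ steps it is $\lesssim\hat e$. It has not increased, so it is $\lesssim\hat h$. By the first bound in (11), a constant number of further steps brings it below $\hat h/2$. Such a run lowers $\Psi$ by at least $b\log2$.

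Thus $\Psi$ never increases, and it drops by a constant in every block of a suitable constant number of iterations. That is, $\Psi_k\le\Psi_0-ck+C$. By (10), $e\chi\le h\le e$. It follows that
$$(\Lambda+b)\log\frac{e_k}{e_0}+\frac12\log\frac1{\chi_k}\le\log\frac1{\chi_0}-ck+C.\tag{12}$$
Since $\chi_k\le1$ and $\Lambda+b\ge1$, this proves (ii).

(i) The eigenvalue $\lambda$ is simple on the invariant subspace, $e_k\to0$ and $\chi_k>0$. Hence $x_k\to v$. The order follows from Theorem 3.1(i) applied on that subspace.

(iii) By (ii), we may assume $\gamma>\epsilon$. Also by (ii), for any small constant $c_1$ we have $e\le c_1\gamma^4$ after $C\log(1/(\chi_0\gamma))$ iterations.

For a unit vector $y\in T$, the trace of $A$ on $\operatorname{span}(x,y)$ is at least $2\lambda+\gamma$. So $\langle y,Hy\rangle\ge\gamma-2e\ge\gamma/2$. By (2) and (10),
$$\|s\|\le2\|g\|/\gamma,\qquad\|g\|\le\sqrt{Lc_1}\,\gamma^2 .$$
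For $c_1$ small enough, all further steps are therefore interior and accepted, $\|g\|\le\frac13$, and (6) gives
$$\|g_+\|\le\|g\|^{1+\theta}+4\|g\|^3/\gamma^2\le\|g\|^{1+\min\{\theta,1\}/2}.$$
Moreover $\chi^2\ge1-e/\gamma\ge\frac14$, so $e\le2\|g\|$ by (10). Another $C\log\log(1/\epsilon)$ iterations suffice. $\square$

### 3.3 Matrix-vector products

An inner iteration needs one product with $A$ and one with $B$, and each outer iteration needs a bounded number of further products. Recall that $\beta=2(1+\theta)/3$.

**Theorem 3.4** *(i) For any pencil and any $x_0$, an iterate with $\|g_k\|\le\epsilon$ is reached within $C\nu\,\epsilon^{-\beta}\log(1/\epsilon)$ inner iterations in total.*

*(ii) If $B=I$, an iterate with $f(x_k)-\lambda\le\epsilon$ is reached within $C\big(\epsilon^{-\beta}+\epsilon^{-1/2}\log^2(1/\chi_0)\big)$ inner iterations in total.*

*Proof.* (i) Combine Theorem 3.1(iii) with Lemma 2.1(iii).

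(ii) Put $\ell=\log(1/(\chi_0\epsilon))$. By (12), there are $\lesssim\ell$ outer iterations with $e>\epsilon$, and each has $\log(1/\chi)\lesssim\ell$. We split them into two groups.

Suppose first that $\eta_j\le e/2$ for $j=J-1$. We adapt the Chebyshev argument for the Lanczos method [Par98]. Let
$$\mathcal K=\operatorname{span}(x,r_0,\dots,r_{j-1})=\operatorname{span}(x,Ax,\dots,A^jx).$$
The iterate $s_j$ minimizes $m$ on $\mathcal K\cap T$, and the minimum is $\mu-\eta_j$. So for $y=tx+z$ with $z\in\mathcal K\cap T$,
$$y^T(A-\mu I)y=2t\langle g,z\rangle+\langle z,Hz\rangle\ge-t^2\eta_j\ge-\tfrac e2\|y\|^2 .$$
The compression $\hat A$ of $A$ to $\mathcal K$ therefore has its spectrum in $[\lambda+e/2,\lambda+L]$.

Let $\mathcal T_j$ be the Chebyshev polynomial of degree $j$, and put $\pi(t)=\mathcal T_j(1+(2\lambda+e-2t)/L)$. The vector $\pi(A)x=\pi(\hat A)x$ has norm at most $1$. Its component along $v$ is $\chi\,\mathcal T_j(1+e/L)$. Hence $J\lesssim e^{-1/2}\log(2/\chi)$, and this group costs $\lesssim\epsilon^{-1/2}\ell^2$ in total.

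Suppose now that $\eta_{J-1}>e/2$. Then $\|g\|\gtrsim e$, so $J\lesssim e^{-\beta}$ by Lemma 2.1(iii). An accepted step in this group is of type 1 and multiplies $e$ by at most $1-\rho'/2$. Summing a geometric series, these steps cost $\lesssim\epsilon^{-\beta}$.

The total number of rejections is bounded by a constant. Indeed, by (3) a rejection requires $\Delta>\sqrt3$ and divides $\Delta$ by four, whereas an expansion always produces a radius below $2/\sqrt3$. So the rejected steps in this group also cost $\lesssim\epsilon^{-\beta}$.

Finally, $\epsilon^{-1/2}\log^2(1/\epsilon)\lesssim\epsilon^{-\beta}$, because $\beta>\frac23$. $\square$

## 4 Links with other results

### 4.1 Trust-region theory

For a simple leftmost eigenvalue, the order $\min\{1+\theta,3\}$ was already indicated in [ABG06, §5]. What Theorem 3.1(i) adds is the treatment of every eigenvalue and every multiplicity.

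Rebjock and Boumal [RB24] obtain order $1+\theta$ near a multiple $\lambda_1$ when $\theta<1$. The idea that CG stops before it notices the small eigenvalues of the Hessian is theirs. Here the exact relations (7) extend the range to $\theta<2$, which includes the usual choice $\theta=1$. Our argument does not need the limit to be a minimizer.

The global bounds of Goyens and Royer [GR24] concern exact subproblem solves, or an inexact variant that uses the strict saddle parameters of the cost. Those of Dragomir, Jiang, Sun and Boumal [DJSB26] concern a randomized inner iteration and nondegenerate critical points. Both papers treat general costs, and the second also exploits the amplification of negative-curvature components by CG. In Theorem 3.2(iii), the dependence on the gap is logarithmic instead of polynomial, and the gap may be omitted altogether.

### 4.2 Eigenvalue methods

Identity (4) is a form of the relation between inner and outer residuals that Notay [Not02] uses to control Jacobi–Davidson. The quotient in Theorem 3.1(ii) is the one used for preconditioned inverse iteration [KN03]. There, its contraction factor per step tends to $1$ as the gap closes. Theorem 3.1(i) may be compared with the Parlett–Kahan theorem for the exact Rayleigh quotient iteration [Par98].

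For $B=I$, the Lanczos method needs at most $C\epsilon^{-1/2}\log(2/\chi_0)$ products [Par98, KW92]. The method studied here does not match that count in the worst case, as Section 5.2 shows.

## 5 Worst-case examples

### 5.1 The threshold $\theta=2$

**Proposition 5.1** *Let $\theta\ge2$ and $\Delta_0=1$. There are a $3\times3$ pencil with a double leftmost eigenvalue and a nonempty open set of initial points from which $\{x_k\}$ has two non-collinear limit points.*

*Proof.* Take unit vectors $z_1,z_2,z_3$ with $\langle z_1,z_2\rangle=\langle z_2,z_3\rangle=0$ and $\langle z_1,z_3\rangle=\frac12$. Put $a=\frac1{10}$. For $x=\sum y_iz_i$, define $x^TBx=y_1^2+y_2^2+y_3^2$ and $x^TAx=ay_3^2$.

Write $z=\cos\psi\,z_1+\sin\psi\,z_2$ and $x=\cos\phi\,z+\sin\phi\,z_3$. Assume $\psi\in[\pi/4,3\pi/4]$, $\phi\ne0$ small, and $\Delta=1$. The vectors
$$u=-\sin\psi\,z_1+\cos\psi\,z_2,\qquad u'=-\sin\phi\,z+\cos\phi\,z_3$$
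form a $B$-orthonormal basis of $T$. We have $\|u\|=1$, $\|u'\|=1+O(\phi)$ and $\langle u,u'\rangle=-t$, where $t=\frac12\sin\psi\cos\phi\in[\frac13,\frac12]$. For $s=\xi u+\xi'u'$,
$$\langle g,s\rangle=a\xi'\sin\phi\cos\phi,\qquad\langle s,Hs\rangle=a(\xi'^2\cos2\phi-\xi^2\sin^2\phi).$$

Thus $g$ is orthogonal to $u$ and parallel to $u'+tu$, with $\|g\|\le2a|\phi|$. The first CG step gives
$$s_1=(-\phi+O(\phi^3))(u'+tu),\qquad r_1=at\phi^3(1+O(\phi^2))\,u .$$
Since $at>8a^3$, we have $\|r_1\|>\|g\|^3\ge\|g\|^{1+\theta}$, and test (1) fails.

By conjugacy and $\langle\delta_1,r_1\rangle<0$, the direction $\delta_1$ is a positive multiple of
$$-\operatorname{sgn}(\phi)(u+\omega u'),\qquad\omega=t\sin^2\phi/\cos2\phi .$$
Its curvature is negative. The returned step is therefore
$$s=s_1-\operatorname{sgn}(\phi)(1+O(\phi))(u+\omega u').$$
By (3), $\rho=\frac12+O(\phi)$, so the step is accepted and the radius is unchanged. The new iterate has
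$$\phi_+=-\operatorname{sgn}(\phi)\,t\phi^2/\sqrt2+O(|\phi|^3),\qquad\psi_+=\psi-\operatorname{sgn}(\phi)\,\pi/4+O(\phi).$$

Start with $\psi_0$ near $5\pi/8$ and $\phi_0>0$ small. By induction, the $\phi_k$ alternate in sign, $\sum|\phi_k|=O(\phi_0)$, and the $\psi_k$ remain in $[\pi/4,3\pi/4]$. The even and odd iterates converge to leftmost eigenvectors whose angles $\psi$ differ by $\pi/4$. $\square$

### 5.2 The exponent $\beta$

**Proposition 5.2** *Fix the parameters and $L$. For every sufficiently small $\epsilon$, there are $A$ and $x_0$, with $B=I$ and spectral width at most $L$, such that*
$$\nu=1,\qquad\chi_0\ge\tfrac12,\qquad\|g_0\|>\epsilon,\qquad f(x_0)-\lambda_1>\epsilon,$$
*and the first call of Algorithm 2 takes at least $c\,\epsilon^{-\beta}$ iterations.*

*Proof.* Put
$$a=\min\{\Delta_0/3,\tfrac12\},\quad G=2\epsilon/a,\quad\omega=2G^\theta,\quad\alpha=8/L,\quad N=\lfloor(a/(\alpha\omega G))^{2/3}\rfloor .$$
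Then $N\gtrsim\epsilon^{-\beta}$ for small $\epsilon$.

Let $x_0,z_0,\dots,z_N$ be an orthonormal basis of $\mathbb R^{N+2}$, and set $z_{N+1}=0$. Define $A$ by $Ax_0=Gz_0$ and by its compression to the orthogonal complement of $x_0$,
$$H=\frac Ga(z_0-\omega z_1)(z_0-\omega z_1)^T+\frac1\alpha\sum_{j=1}^N(z_j-z_{j+1})(z_j-z_{j+1})^T .$$
This $H$ is positive definite. The width of the spectrum of $A$ is at most $\|H\|+2G\le L$ for small $\epsilon$.

Here $\mu=0$ and $g=Gz_0$, and the first CG coefficient is $\alpha_0=a/G$. By induction, for $1\le j\le N$,
$$r_j=\omega Gz_j,\qquad\delta_j=-\omega G(\omega z_0+z_1+\dots+z_j),\qquad\alpha_j=\alpha,$$
and $r_{N+1}=0$.

By (2) and the choice of $N$, for $\omega\le\frac12$,
$$\|s_{N+1}\|^2\le(a+N\alpha\omega^2G)^2+N^3\alpha^2\omega^2G^2\le a^2(1+\omega)^2+a^2<4a^2 .$$
So all CG iterates lie inside the trust region. Since $\omega G>G^{1+\theta}$, test (1) fails for every $j\le N$. The call takes $N+1$ iterations.

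Applying (3) to $s_1$ gives $-\lambda_1\ge aG/(1+a^2)>\epsilon$. By interlacing, $\lambda_1$ is the only eigenvalue not exceeding $0$, so $\nu=1$. The leftmost eigenvector is proportional to $x_0-(H-\lambda_1I)^{-1}g$, and
$$\|(H-\lambda_1I)^{-1}g\|\le\|H^{-1}g\|=\|s_{N+1}\|<1 .$$
Hence $\chi_0\ge1/\sqrt2$. $\square$

The exponent is therefore sharp in both parts of Theorem 3.4. For $\theta=1$ it equals $\frac43$.

## 6 Conclusion and future work

With the Newton model, the method of [ABG06] converges superlinearly to a single eigenvector for every pencil and every initial point when $\theta<2$, and this range cannot be enlarged. Its number of outer iterations admits logarithmic bounds that involve no eigenvalue gap. For $B=I$, or with $B$ as preconditioner, these bounds hold for the leftmost eigenvalue from every initial point that has a component in its eigenspace. The worst-case inner cost has exponent $2(1+\theta)/3$.

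For a general $B$ without that preconditioner, we have proved convergence to $\lambda_1$ only when $f(x_0)<\lambda_2$. The sign argument of Lemma 3.3 is not available there. It remains to find an analogue of Theorem 3.2(ii) for a random initial point in that case, and to extend the analysis to approximate Hessians and finite-precision arithmetic.
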